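# Short Proofs of Two Rank Bounds for the $LS_*$ and $SA_*$ Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $LS_*$ and $SA_*$ hierarchies strengthen those of Lovász–Schrijver and Sherali–Adams by allowing constraints to be multiplied by one another. Worah proved rank lower bounds in these hierarchies for the pigeonhole principle and for MAX-CUT. We give short, self-contained proofs of both. For the usual linear encoding of the pigeonhole principle with $n$ holes, the lower bound takes one paragraph, and the ranks are exactly $\lfloor n/2\rfloor$ in $SA_*$ and $\lfloor\log_2 n\rfloor$ in $LS_*$. For the triangle-inequality relaxation of MAX-CUT, with $\varepsilon\in(0,1)$ fixed and $n$ large, there are $n$-vertex graphs on which a gap of $2-\varepsilon$ survives $n^{\gamma(\varepsilon)}$ rounds of $SA_*$ and $\gamma(\varepsilon)\log_2 n$ rounds of $LS_*$. The earlier proof imports the Sherali–Adams construction of Charikar, Makarychev and Makarychev. We replace the combinatorial core of that construction by one matrix multiplication, which needs no hypothesis on the graph except large girth.

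## 1 Introduction

A lift and project hierarchy tightens a linear relaxation of a 0-1 program by multiplying inequalities and reducing modulo $x_i^2=x_i$. In the Lovász–Schrijver (LS) hierarchy [14] and the Sherali–Adams (SA) hierarchy [15], the multipliers are $x_i$ and $1-x_i$. The system $LS_*$ of Grigoriev, Hirsch and Pasechnik [11] may multiply any two linear inequalities it has derived. Its static counterpart $SA_*$, defined by Worah [16], may multiply any bounded number of initial constraints.

These hierarchies are studied for two reasons. In proof complexity one asks how many rounds it takes to refute a system with no 0-1 solution. In optimization one asks for how many rounds an integrality gap persists. The two main theorems of [16], numbered 5.6 and 6.5 there, give one lower bound of each kind. We reprove both at full strength.

**Results and Techniques:** The first theorem concerns $LPHP^m_n$, the linear encoding of the claim that $m$ pigeons fit into $n$ holes. It is stated in [16] for $m=n+1$.

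**Theorem 5.2.** *For $m>n\ge1$, the $SA_*$ rank of $LPHP^m_n$ is greater than $\lfloor n/2\rfloor-1$.*

We use the same lifted point as [16], namely the standard one of Dantchev, Martin and Rhodes [6]. The saving is in its verification, where we count pigeons instead of degrees. A product of $\lfloor n/2\rfloor$ constraints mentions at most $n$ pigeons, and that many pigeons do fit into the holes.

The second theorem concerns the relaxation of MAX-CUT by triangle inequalities.

**Theorem 6.6.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for all sufficiently large $n$, some $n$-vertex graph has integrality gap at least $2-\varepsilon$ after $\lfloor n^\gamma\rfloor$ rounds of $SA_*$, and also after $\lfloor\gamma\log_2 n\rfloor$ rounds of $LS_*$. In particular, MAX-CUT has $SA_*$ rank $\Omega(n^\gamma)$ and $LS_*$ rank $\Omega(\log n)$.*

In [16] the difficult part of this theorem is quoted from Charikar, Makarychev and Makarychev [4]. We keep their plan: prescribe correlations that alternate in sign and decay exponentially with distance, realize them on every small vertex set, and round by a random hyperplane [10]. The work lies in the second step. Their argument, which builds on [1, 5], uses the sparsity of all small subgraphs of a random graph. Ours multiplies the correlation matrix by an explicit matrix and observes that the product is diagonally dominant. The table shows what is replaced.

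| Bound | Earlier argument | This paper |
|---|---|---|
| PHP | Relabelling of a distinguished pigeon and hole; a counting lemma for the pigeon constraints; rewriting of products into SA form; the SA bound of [6] | One random bijection |
| MAX-CUT | Local sparsity of random graphs; path decompositions; random multicuts; correction of an approximate embedding | One matrix product (Lemma 6.3) |

The ingredients of Lemma 6.3 have a history. Bapat, Lal and Pati [3] found the inverse of the matrix $(z^{\operatorname{dist}(u,v)})$ of a tree. Up to a scalar it is the matrix we multiply by, known as the deformed Laplacian or Bethe Hessian. Deducing positivity from nonsingularity along an interval is a device applied to that matrix in [7] and [2, Lemma 1]. Fu, Li and Zhang [9] and Gulati, Nechita and Park [12] recently used exponential distance kernels on graphs of large girth for other purposes. They reduce to trees, taking the girth larger than the vertex sets considered. Theorem 6.6 needs sets of size exponential in the girth, whose connecting paths may contain many cycles. Our observation is that the tree identity still holds there, with a small enough error.

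Section 2 contains the definitions, and Section 3 relates the two hierarchies. Section 4 gives upper bounds for the pigeonhole principle, which serve only to show tightness. Sections 5 and 6 prove the two theorems and can be read independently. We end with open problems.

## 2 Preliminaries and definitions

Let $C$ be a finite set of affine forms in $x_1,\dots,x_N$, called *constraints*. A form $p$ stands for the inequality $p\ge0$. We assume that $C$ contains every $x_i$ and $1-x_i$.

All computations take place in the ring $\mathbb R[x_1,\dots,x_N]/(x_i^2-x_i)$. The monomials $x_I=\prod_{i\in I}x_i$ form a basis of this ring. Reducing a polynomial to this basis introduces no new variables and preserves its values at 0-1 points.

**Definition 2.1** ([16]). *Let $P_d$ be the cone of nonnegative combinations of products of at most $d$ constraints. The inequalities derived in $r$ rounds of $\mathbf{SA}_*$ are $p\ge0$ for $p\in P_{r+1}$.*

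**Definition 2.2** ([11]). *Let $C_0$ be the cone of nonnegative combinations of constraints. Let $C_{r+1}$ consist of the affine forms that equal, in the ring, a sum of products $pq$ with $p,q\in C_r$. The linear inequalities derived in $r$ rounds of $\mathbf{LS}_*$ are $p\ge0$ for $p\in C_r$.*

Since $1=x_1+(1-x_1)\in C_0$, the cones $C_r$ increase with $r$.

In either hierarchy, the *relaxation after $r$ rounds* is the set of points satisfying the linear inequalities derived in $r$ rounds. The *rank* is the least $r$ for which this set is the convex hull of the 0-1 solutions. When there are no such solutions, it is the number of rounds needed to derive $-1\ge0$.

**Definition 2.3.** *An **evaluation of order $d$** is a linear functional $V$ on the ring such that $V(1)=1$ and $V(F)\ge0$ for every product $F$ of at most $d$ constraints.*

For MAX-CUT we use the following textbook facts.

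1. A square matrix $M$ with $|M_{uu}|>\sum_{v\ne u}|M_{uv}|$ for all $u$ is nonsingular.
2. The least eigenvalue of a real symmetric matrix is continuous in its entries.
3. Two jointly Gaussian standard normal variables with correlation $\cos\theta$, where $0\le\theta\le\pi$, have opposite signs with probability $\theta/\pi$ (see [10]).
4. A sum of $m$ independent 0-1 variables exceeds its mean by more than $\eta m$, where $\eta>0$, with probability at most $e^{-2\eta^2m}$ (Hoeffding's inequality).

## 3 The $LS_*$ hierarchy

One evaluation gives lower bounds in both hierarchies, because a round of $LS_*$ at most doubles the number of factors. This is the transfer used in [16, Observation 3.1].

**Observation 3.1.** *Let $V$ be an evaluation of order $d$. The point $y=(V(x_1),\dots,V(x_N))$ lies in the $SA_*$ relaxation after $r$ rounds if $r+1\le d$, and in the $LS_*$ relaxation after $r$ rounds if $2^r\le d$.*

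*Proof.* Every affine $p\in P_d$ satisfies $p(y)=V(p)\ge0$, which gives the first claim. For the second, $C_0\subseteq P_1$ and $P_s\cdot P_t\subseteq P_{s+t}$, so $C_r\subseteq P_{2^r}$ by induction. □

## 4 Upper bounds on $LS_*$ and $SA_*$ rank

**Definition 4.1.** *For $m>n\ge1$, the system $\mathbf{LPHP}^m_n$ has a variable $x_{ij}$ for each pigeon $i\in[m]$ and hole $j\in[n]$. Its constraints are $0\le x_{ij}\le1$ and*

$$Q_i:=\sum_{j\in[n]}x_{ij}-1\ge0,\qquad\quad 1-x_{ij}-x_{i'j}\ge0\quad(i\ne i').$$

The following refutation is the one sketched in [16, Section 4], with the rounds counted exactly.

**Theorem 4.2.** *For $m>n\ge1$, $LPHP^m_n$ has $SA_*$ rank at most $\lfloor n/2\rfloor$ and $LS_*$ rank at most $\lfloor\log_2n\rfloor$.*

*Proof.* For a hole $j$ and a nonempty set $S$ of pigeons, put $R^j_S=1-\sum_{i\in S}x_{ij}$. This is a constraint when $|S|\le2$. For $a\ne b$ we have $x_{aj}R^j_{\{a,b\}}=-x_{aj}x_{bj}$. Hence, for disjoint $S$ and $T$,

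$$R^j_{S\cup T}=R^j_SR^j_T+\sum_{a\in S,\ b\in T}x_{aj}R^j_{\{a,b\}}.$$

Adding at most two pigeons at a time gives $R^j_S\in P_d$ whenever $|S|\le2d$. Splitting $S$ into halves gives $R^j_S\in C_r$ whenever $|S|\le2^{r+1}$. For $S=[n+1]$ we may take $d=\lfloor n/2\rfloor+1$ and $r=\lfloor\log_2n\rfloor$. Finally,

$$\sum_{i=1}^{n+1}Q_i+\sum_{j=1}^nR^j_{[n+1]}=-1.\qquad\square$$

## 5 PHP

Call $I\subseteq[m]\times[n]$ a *matching* if no two of its pairs share a pigeon or a hole. The following functional is the evaluation of [6, 16], written in closed form.

**Definition 5.1.** *Put $V(x_I)=(n-|I|)!/n!$ if $I$ is a matching and $V(x_I)=0$ otherwise. Extend $V$ linearly.*

**Theorem 5.2.** *For $m>n\ge1$, the $SA_*$ rank of $LPHP^m_n$ is greater than $\lfloor n/2\rfloor-1$.*

*Proof.* Let $F$ be a product of at most $\lfloor n/2\rfloor$ constraints. Each constraint mentions at most two pigeons, so some set $T$ of exactly $n$ pigeons contains all those mentioned. Choose a uniformly random bijection $\pi:T\to[n]$. For $i\in T$, set $x_{ij}=1$ if $\pi(i)=j$ and $x_{ij}=0$ otherwise. A matching $I\subseteq T\times[n]$ extends to exactly $(n-|I|)!$ bijections, and a non-matching extends to none. Thus $\mathbb E[x_I]=V(x_I)$ for all $I\subseteq T\times[n]$, and $\mathbb E[F]=V(F)$ by linearity. Every bijection satisfies all constraints that mention only pigeons of $T$, so every factor of $F$ is nonnegative in every outcome. Hence $V(F)\ge0$. As $V(1)=1$, the functional $V$ is an evaluation of order $\lfloor n/2\rfloor$. By Observation 3.1, the relaxation after any $r\le\lfloor n/2\rfloor-1$ rounds is nonempty. □

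**Corollary 5.3.** *For $m>n\ge1$, $LPHP^m_n$ has $SA_*$ rank exactly $\lfloor n/2\rfloor$ and $LS_*$ rank exactly $\lfloor\log_2n\rfloor$.*

*Proof.* If $0\le r<\lfloor\log_2n\rfloor$, then $2^r\le\lfloor n/2\rfloor$. The same evaluation therefore shows that the $LS_*$ relaxation after $r$ rounds is nonempty. Theorems 4.2 and 5.2 give the remaining bounds. □

## 6 MAX-CUT

**Definition 6.1.** *For a graph $G=(V_G,E_G)$, the **MAX-CUT relaxation** has a variable $x_{uv}$ for each unordered pair of distinct vertices. It maximizes $\sum_{e\in E_G}x_e$ subject to $0\le x_{uv}\le1$ and*

$$x_{uv}+x_{vw}-x_{uw}\ge0,\qquad 2-x_{uv}-x_{vw}-x_{uw}\ge0$$

*for all distinct $u,v,w$. The **integrality gap** after $r$ rounds is the optimum after $r$ rounds divided by the size of a maximum cut.*

Each constraint mentions at most three vertices. We will repeat the proof of Theorem 5.2, with the signs of a Gaussian vector in place of the random bijection. The covariances come from the following matrix.

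**Definition 6.2.** *Fix an integer $L\ge1$. For a graph $H$ and a real number $z$, let $K_H(z)$ be the symmetric matrix indexed by the vertices of $H$ with*

$$K_H(z)_{uv}=\begin{cases}z^{\operatorname{dist}_H(u,v)}&\text{if }\operatorname{dist}_H(u,v)\le L,\\0&\text{otherwise.}\end{cases}$$

Here $z^0=1$ for all $z$, and vertices in different components are at infinite distance. Graphs are simple, and *girth at least $2L$* means that no cycle is shorter than $2L$.

**Lemma 6.3.** *Let $H$ have $N$ vertices and girth at least $2L$. If $0<\rho<1$ and $2N^2\rho^L<1-\rho^2$, then $K_H(-\rho)$ is positive definite.*

*Proof.* Let $z\in[-\rho,0]$ and $K=K_H(z)$. Let $A$ be the adjacency matrix of $H$ and $D$ its diagonal matrix of degrees. Consider

$$M=\bigl(\mathrm{Id}-zA+z^2(D-\mathrm{Id})\bigr)K.$$

Fix vertices $u,v$, and write $\Delta=\deg u$ and $t=\operatorname{dist}_H(u,v)$. Then

$$M_{uv}=\bigl(1+(\Delta-1)z^2\bigr)K_{uv}-z\sum_{w\sim u}K_{wv}.$$

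There are three cases.

1. If $t=0$, then $M_{uu}=1+(\Delta-1)z^2-\Delta z^2=1-z^2$.

2. If $0<t<L$, then $u$ has a neighbour at distance $t-1$ from $v$. A second neighbour at distance at most $t$ from $v$ would give a second $u$–$v$ path, of length at most $t+1$, and hence a cycle of length at most $2t+1<2L$. So the other $\Delta-1$ neighbours are at distance $t+1\le L$, and
$$M_{uv}=\bigl(1+(\Delta-1)z^2\bigr)z^t-z\bigl(z^{t-1}+(\Delta-1)z^{t+1}\bigr)=0.$$

3. If $t\ge L$, then every neighbour $w$ of $u$ is at distance at least $L-1$ from $v$. So $|K_{uv}|\le\rho^L$ and $|zK_{wv}|\le\rho^L$, which gives $|M_{uv}|\le(1+2\Delta)\rho^L\le2N\rho^L$.

In each row of $M$, the diagonal entry is thus at least $1-\rho^2$, while the other entries have absolute values summing to at most $2N^2\rho^L<1-\rho^2$. Hence $M$ is nonsingular, and so is $K$.

The least eigenvalue of $K_H(z)$ is therefore never zero for $z\in[-\rho,0]$. It is continuous in $z$, and it equals $1$ at $z=0$ because $K_H(0)=\mathrm{Id}$. So it is positive at $z=-\rho$. □

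The whole graph $G$ will be too large for Lemma 6.3. We apply the lemma to a small subgraph that preserves the relevant distances.

**Lemma 6.4.** *Let $0<\delta<1/2$ and $\rho=\cos(\pi\delta)$. Let $d$ and $L$ be positive integers with*

$$2(3d)^4L^2\rho^L<1-\rho^2.\tag{6.1}$$

*For every graph $G$ of girth at least $2L$, the MAX-CUT relaxation has an evaluation $V$ of order $d$ with $V(x_e)=1-\delta$ for all $e\in E_G$.*

*Proof.* Let $S$ be a nonempty set of at most $3d$ vertices. Form a subgraph $H$ of $G$ from $S$ by adding one shortest path for each pair of vertices of $S$ at distance at most $L$. Then $H$ has girth at least $2L$ and at most $3d+\binom{3d}{2}(L-1)\le(3d)^2L$ vertices. By (6.1) and Lemma 6.3, $K_H(-\rho)$ is positive definite.

For pairs in $S$, passing from $G$ to $H$ preserves the distances that are at most $L$ and cannot decrease the others. So $K_G(-\rho)$ and $K_H(-\rho)$ agree on $S\times S$. Consequently there is a centred Gaussian vector $g^S=(g^S_u)_{u\in S}$ with covariances $K_G(-\rho)_{uv}$. These covariances do not depend on $S$, so the restriction of $g^S$ to a nonempty $T\subseteq S$ is distributed as $g^T$.

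The signs of $g^S$ give a random cut of $S$. Set $x_{uv}=1$ if this cut separates $u$ and $v$, and $x_{uv}=0$ otherwise. Write $\mathbb E_S$ for the expectation. Define $V(1)=1$. For a nonempty set $I$ of pairs, let $T$ be the set of vertices it mentions, and put $V(x_I)=\mathbb E_T[x_I]$ if $|T|\le3d$ and $V(x_I)=0$ otherwise. Extend $V$ linearly.

Let $F$ be a nonempty product of at most $d$ constraints, and let $S$ be the set of vertices they mention. Then $|S|\le3d$, and $V(F)=\mathbb E_S[F]$ by the restriction property and linearity. Every cut of $S$ makes all factors of $F$ nonnegative, so $V(F)\ge0$.

Finally, the two ends of an edge $e$ have correlation $-\rho=\cos(\pi(1-\delta))$. Hence $V(x_e)=1-\delta$. □

It remains to supply graphs of logarithmic girth with no large cut. They come from the deletion argument of Erdős [8], which we give in Appendix A.

**Lemma 6.5.** *For every $\delta\in(0,1/2)$ there is $c>0$ such that, for all sufficiently large $n$, some $n$-vertex graph $G$ with $E_G\ne\emptyset$ has girth at least $2\lfloor c\ln n\rfloor$ and no cut with more than $(1/2+\delta)|E_G|$ edges.*

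**Theorem 6.6.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for all sufficiently large $n$, some $n$-vertex graph has integrality gap at least $2-\varepsilon$ after $\lfloor n^\gamma\rfloor$ rounds of $SA_*$, and also after $\lfloor\gamma\log_2 n\rfloor$ rounds of $LS_*$. In particular, MAX-CUT has $SA_*$ rank $\Omega(n^\gamma)$ and $LS_*$ rank $\Omega(\log n)$.*

*Proof.* Put $\delta=\varepsilon/6$ and $\rho=\cos(\pi\delta)$. Take $c$ and $G$ from Lemma 6.5, and set

$$L=\lfloor c\ln n\rfloor,\qquad\gamma=\frac c5\ln\frac1\rho,\qquad d=\lfloor n^\gamma\rfloor+1.$$

Then $\rho^L\le\rho^{-1}n^{-5\gamma}$. The left side of (6.1) is therefore $O(n^{-\gamma}\ln^2n)$, so (6.1) holds for large $n$. By Lemma 6.4 and Observation 3.1, both relaxations contain a point of value $(1-\delta)|E_G|$. Their integrality gaps are at least

$$\frac{1-\delta}{1/2+\delta}\ge2-6\delta=2-\varepsilon.$$

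Since this exceeds $1$, neither relaxation is the convex hull of the cuts, and the rank bounds follow. □

The constant $c$ from Appendix A gives $\gamma=\Omega(\varepsilon^2/\log(2/\varepsilon))$. Every SA derivation is an $SA_*$ derivation, so the argument also reproves the polynomial-round $2-\varepsilon$ gap of [4] for MAX-CUT.

## 7 Open Problems

Observation 3.1 loses nothing for the pigeonhole principle. Is the same true for MAX-CUT, or does a gap of $2-\varepsilon$ survive $\omega(\log n)$ rounds of $LS_*$? One may also ask for the best exponent $\gamma(\varepsilon)$. Already for SA, the result of Hopkins, Schramm and Trevisan [13] shows that it must tend to zero with $\varepsilon$.

## A Graphs of large girth with no large cut

*Proof of Lemma 6.5.* Put $a=\lceil2/\delta^2\rceil$, $c=1/(4\ln(2a))$, $L=\lfloor c\ln n\rfloor$ and $m=an$. Form a multigraph on $[n]$ with $m$ edges by choosing all $2m$ endpoints independently and uniformly.

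A fixed cut contains each edge independently with probability at most $1/2$. By Hoeffding's inequality, the probability that some cut has more than $(1+\delta)m/2$ edges is at most $2^ne^{-\delta^2m/2}\le(2/e)^n$.

Count loops as cycles of length $1$ and pairs of parallel edges as cycles of length $2$. A cycle of length $t$ is specified by a sequence of $t$ distinct vertices and a sequence of $t$ distinct edge indices. Each of these edges has the required endpoints with probability at most $2/n^2$, independently. The expected number of cycles shorter than $2L$ is therefore at most

$$\sum_{t=1}^{2L-1}n^tm^t\Bigl(\frac2{n^2}\Bigr)^t=\sum_{t=1}^{2L-1}(2a)^t\le(2a)^{2L}\le\sqrt n.$$

By Markov's inequality, with probability at least $1/2$ there are at most $2\sqrt n$ such cycles.

For large $n$, some outcome satisfies both the cut bound and the cycle bound. Delete one edge from each of its cycles shorter than $2L$. The resulting graph $G$ has girth at least $2L$, is simple once $L\ge2$, and has at least $m-2\sqrt n>0$ edges. For large $n$, each of its cuts has at most

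$$\frac{1+\delta}2\,m\le\Bigl(\frac12+\delta\Bigr)(m-2\sqrt n)\le\Bigl(\frac12+\delta\Bigr)|E_G|$$

edges. □
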